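# PARTIAL DIMENSION REDUCTION WHEN THE CATEGORICAL PREDICTOR IS UNOBSERVED

Claude

*Autonomous unpublished manuscript*

The partial central subspace reduces quantitative predictors $\mathbf X$ while conditioning on a categorical predictor $W$. We give conditions under which it can be recovered although $W$ is never observed. Let $\mathbf X$ have a positive density on an open convex set, let the subpopulation probabilities be positive and continuous in $\mathbf X$, and let each subpopulation follow a continuous regression with additive errors of arbitrary unknown distribution. We show that the law of $(\mathbf X,Y)$ determines the partial central subspace, and that no other categorical variable yields a smaller one. The same holds for location–scale regressions with sufficiently smooth error densities, and for exponential families with unknown baselines of infinite support. If no two subpopulation regressions are parallel on an open set, the inclusion of Cook and Critchley between marginal and partial subspaces is an equality. For nonparallel location and location–scale regressions, under smoothness, bounded support and exponential moment conditions, we estimate the number of levels and the dimensions consistently, and the subspaces at rate $n^{-1/2}$, without labels.

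*Key words and phrases.* Central subspace, identifiability, latent subpopulations, mixtures of regressions.

## 1. Introduction.

Sufficient dimension reduction seeks a projection $\mathbf P_{\mathcal S}\mathbf X$ of a predictor vector $\mathbf X\in\mathbb R^p$ that retains all the information about a response $Y$. The smallest subspace with this property is the central subspace $\mathcal S_{Y|\mathbf X}$ [Li (1991), Cook (1998)]. For a population divided by a categorical variable $W$, Chiaromonte, Cook and Li (2002) introduced the *partial central subspace* $\mathcal S^{(W)}_{Y|\mathbf X}$, the smallest $\mathcal S$ such that

$$Y\perp\!\!\!\perp\mathbf X\mid(\mathbf P_{\mathcal S}\mathbf X,W).\tag{1}$$

Building on Cook and Critchley (2000), they related the two by

$$\mathcal S_{Y|\mathbf X}\subseteq\mathcal S_{W|\mathbf X}+\mathcal S^{(W)}_{Y|\mathbf X}.\tag{2}$$

An analysis that ignores $W$ thus mixes two kinds of directions. Those in $\mathcal S^{(W)}_{Y|\mathbf X}$ change the response within subpopulations. Those in the *joining subspace* $\mathcal S_{W|\mathbf X}$ change the composition of the population. Partial sliced inverse regression and its successors [Wen and Cook (2007), Feng, Wen, Yu and Zhu (2013)] isolate the first kind by using the observed values of $W$. Often, however, the relevant subpopulations have not been recorded, and even their number is unknown.

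In this article, we show that for three broad classes of regressions the separation can be made without $W$. The criterion is simple. As $\mathbf x$ moves along a line orthogonal to $\mathcal S^{(W)}_{Y|\mathbf X}$, the laws of $Y|(\mathbf X=\mathbf x)$ are mixtures of a fixed finite collection, so they span a finite-dimensional space. We prove the converse, with unknown regression functions, unknown error laws and unknown covariate-dependent mixing probabilities. No variable is assumed to be excluded from any part of the model.

The argument also gives equality in (2) for nonparallel subpopulations, which Cook and Critchley expected to be the usual case. A linearized version of it gives root-$n$ estimation of both subspaces on the right of (2) in smooth, nonparallel location and location–scale regressions.

Section 2 describes the setting and earlier work. Section 3 contains the identification results and examples showing their limits. Section 4 treats estimation, and Section 5 gives concluding remarks. Proofs are in the Appendix.

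## 2. Regressions with latent subpopulations.

Let $W\in\{1,\dots,C\}$, with $C$ finite and unknown. Write $\pi_w(\mathbf x)=\Pr(W=w|\mathbf X=\mathbf x)$, and let $F_w(\mathbf x)$ be the law of the real response $Y$ given $\mathbf X=\mathbf x$ and $W=w$. The observable regression is

$$F(\mathbf x)=\sum_{w=1}^C\pi_w(\mathbf x)F_w(\mathbf x).\tag{3}$$

We assume the following throughout.

**(A)** The density of $\mathbf X$ is positive on an open convex set $\mathcal X$ and zero elsewhere. On $\mathcal X$, each $\pi_w$ is positive and continuous and each $F_w$ is weakly continuous.

A *line* always means its intersection with $\mathcal X$. Call $\mathbf v$ an *invariant direction* of a map on $\mathcal X$ if the map is constant on every line parallel to $\mathbf v$. These directions form a subspace. Under (A), the spaces $\mathcal S_{Y|\mathbf X}$, $\mathcal S_{W|\mathbf X}$ and $\mathcal S^{(W)}_{Y|\mathbf X}$ exist. They are the orthogonal complements of the invariant directions of $F$, $(\pi_1,\dots,\pi_C)$ and $(F_1,\dots,F_C)$, respectively (see Lemma A.3).

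### 2.1. *Three classes of subpopulation regressions.*

In each class, the functions of $\mathbf x$ are continuous and otherwise unrestricted. The measures $f_1,\dots,f_C$ are unknown and may differ.

**(L) Location.** $F_w(\mathbf x)$ is the law of $m_w(\mathbf x)+\varepsilon_w$, where $\varepsilon_w$ has an arbitrary law $f_w$.

**(S) Location and scale.** $F_w(\mathbf x)$ is the law of $m_w(\mathbf x)+\sigma_w(\mathbf x)\varepsilon_w$, with $\sigma_w>0$. The characteristic function $\varphi_w$ of the error law $f_w$ satisfies, for some $K,\gamma>0$,

$$|\varphi_w(s)|\le K\exp\big[-\{\log(1+|s|)\}^{1+\gamma}\big].\tag{4}$$

**(E) Exponential family.** $F_w(\mathbf x)(dy)\propto e^{\eta_w(\mathbf x)y}f_w(dy)$. The baseline $f_w$ has infinite support, and $\eta_w(\mathbf x)$ is interior to its natural parameter space.

Class (L) requires no density, moment or symmetry. Condition (4) holds for normal, Student, logistic and stable laws, for their finite mixtures, and for the convolution of any law with one of these. Class (E) includes count responses.

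In each class,

$$F_w(\mathbf x)\propto g_w(\mathbf x)f_w,$$

where $g_w$ is a continuous map into a group $G$ acting linearly on measures. The groups are the translations, the increasing affine maps and the exponential tilts, respectively.

We call the subpopulations *nonparallel* if, for $w\ne w'$, the map $g_w^{-1}g_{w'}$ is not constant on any nonempty open set. In (L), this says that $m_w-m_{w'}$ is nowhere locally constant. The regression surfaces may cross.

### 2.2. *Illustration and earlier work.*

In their lean body mass example, Chiaromonte, Cook and Li (2002) estimated the marginal dimension to be two. Using gender as $W$, they estimated the partial dimension to be one, and they suggested that the extra direction reflects the dependence of gender on $\mathbf X$. Had gender not been recorded, their analysis would have delivered only a plane. Our question is whether the distribution of $(\mathbf X,Y)$ singles out the partial direction.

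One approach is to identify the whole mixture (3). With normal errors this was studied by Huang, Li and Wang (2013) and, for single-index components, by Xiang and Yao (2020). Hunter and Young (2012) allow unknown errors, with linear means and constant weights. Aragam and Yang (2023) allow nonparametric means, with a common error density and constant weights. Teng, Fan, Chiang and Lim (2026) study estimation and selection of the number of classes in a class-specific index model.

The closest precedent for our Theorem 3.4 is Kitamura and Laage (2018), who exploit nonparallel nonparametric means with component-specific error laws. Their sufficient conditions involve the moment generating or characteristic functions of the errors, and they treat covariate-dependent weights for two components. Theorem 3.4 allows such weights for any number of components. It places no condition on additive errors, and it covers unknown scale functions under (4).

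A second approach assumes a known variable that moves the weights but not the components [Henry, Kitamura and Salanié (2014)]. The fact that a finite mixture imposes a rank bound is central to that literature; see also Kasahara and Shimotsu (2014). In our problem, the excluded directions are what must be found, and there may be none.

## 3. Identification without labels.

The *rank* of $F$ on a subset of $\mathcal X$ is the dimension of the linear span of the measures $F(\mathbf x)$ as $\mathbf x$ ranges over that subset. It depends only on the law of $(\mathbf X,Y)$.

### 3.1. *The partial central subspace.*

**THEOREM 3.1.** *Assume* (A) *and one of* (L), (S), (E).

(a) *A vector $\mathbf v$ is orthogonal to $\mathcal S^{(W)}_{Y|\mathbf X}$ if and only if $F$ has finite rank on every line parallel to $\mathbf v$.*

(b) *Let $W^*$ be any random variable with finitely many values, jointly distributed with $(\mathbf X,Y)$. If $Y\perp\!\!\!\perp\mathbf X\mid(\mathbf P_{\mathcal S}\mathbf X,W^*)$, then $\mathcal S\supseteq\mathcal S^{(W)}_{Y|\mathbf X}$. In particular, $\mathcal S^{(W)}_{Y|\mathbf X}\subseteq\mathcal S_{Y|\mathbf X}$.*

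Part (a) identifies the partial central subspace from the marginal regression. It allows parallel subpopulations, for which the weights, the error laws and $C$ need not be identified.

Part (b) assumes nothing about the regression of $Y$ on $(\mathbf X,W^*)$. It says that $\mathcal S^{(W)}_{Y|\mathbf X}$ is the part of the central subspace that no categorical variable can explain away. Chiaromonte, Cook and Li [(2002), Proposition 3.2] obtained the final inclusion under the different condition $W\perp\!\!\!\perp Y|\mathbf X$.

A one-to-one measurable transformation of $Y$ changes neither ranks nor subspaces. The theorem therefore also holds when the model describes an unknown such transformation of the response.

If the weights vary enough outside the partial central subspace, the three classes can be dispensed with.

**PROPOSITION 3.2.** *Conclusions* (a) *and* (b) *also hold under* (A) *and the following conditions:*

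(i) *For every $\mathbf x\in\mathcal X$, the functions $\pi_1,\dots,\pi_C$ are linearly independent on $\mathcal X\cap\{\mathbf x+(\mathcal S^{(W)}_{Y|\mathbf X})^\perp\}$.*

(ii) *Each $F_w$ is constant on every segment on which it has finite rank.*

Condition (ii) holds, for example, if each subpopulation belongs to one of the three classes after its own transformation of the response.

### 3.2. *The joining and marginal subspaces.*

**THEOREM 3.3.** *Assume* (A) *and one of* (L), (S), (E). *If the subpopulations are nonparallel, then*

$$\mathcal S_{Y|\mathbf X}=\mathcal S_{W|\mathbf X}+\mathcal S^{(W)}_{Y|\mathbf X}.$$

*More generally, equality holds in these classes whenever $F_1(\mathbf x),\dots,F_C(\mathbf x)$ are linearly independent for a dense set of $\mathbf x$.*

Thus changes in composition cannot cancel changes within subpopulations, however the two subspaces overlap. The first summand is also identified.

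**THEOREM 3.4.** *Assume* (A), *one of* (L), (S), (E), *and nonparallel subpopulations. Let $F=\sum_{j=1}^{C^*}\pi_j^*F_j^*$ be a second representation in the same class, satisfying* (A), *with latent variable $W^*$. In class* (E), *assume that the baselines of both representations have no atoms. Then $C^*\ge C$. If $C^*=C$, then:*

(a) *For every $\mathbf x$, the measures $\pi_j^*(\mathbf x)F_j^*(\mathbf x)$ are a permutation of the measures $\pi_w(\mathbf x)F_w(\mathbf x)$.*

(b) *The second representation is nonparallel, and $\mathcal S_{W^*|\mathbf X}=\mathcal S_{W|\mathbf X}$.*

The permutation may depend on $\mathbf x$, because labels can be exchanged where two weighted components coincide.

### 3.3. *Limits of these results.*

Some condition on the errors is needed in (S). Let $Y$ be uniform on $(0,1)$ and independent of $\mathbf X$. Let $W$ indicate whether $Y>a(\mathbf X)$, for a nonconstant continuous $a$ with values in $(0,1)$. Both subpopulations follow location–scale regressions with uniform errors. Yet $\mathcal S_{Y|\mathbf X}=\{0\}$, while the two spaces on the right of (2) are nonzero.

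Infinite support is needed in (E). If $Y$ has finitely many values, then $W^*=Y$ makes $\mathcal S=\{0\}$ sufficient.

Finiteness of $W^*$ is needed as well. Suppose that $Y|\mathbf X$ has a continuous density, and partition the region under its graph into maximal dyadic squares, as in Li and El Gamal (2017). Generate $Y$ from a uniform point of that region, and let $W^*$ be the square containing the point. Then $W^*$ has countably many values and $Y\perp\!\!\!\perp\mathbf X|W^*$.

Finally, Theorem 3.3 needs some restriction on parallel subpopulations. Splitting one level into two identical copies, with probabilities depending on $\mathbf x$, can enlarge $\mathcal S_{W|\mathbf X}$ without changing $F$.

## 4. Estimation without labels.

We now work in class (L) or class (S), with $\mathcal X$ contained in the ball of radius $R$ about the origin. Fix an integer $k\ge1$ that bounds the sum of the partial and joining dimensions. Put $r=k+1$ and fix a constant $L>1$.

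For a function on the closed ball of radius $R$, in any dimension, let $\|\cdot\|_{C^r}$ be the largest supremum norm of its partial derivatives of order at most $r$. Call the function *regular* if this norm is at most $L$ and its derivatives of order $r$ are $L$-Lipschitz.

For $c\le L$ and $d+e\le k$, let $\Theta(c,d,e)$ consist of the following $c$-component models:

- The matrices $\mathbf B$ ($p\times d$) and $\mathbf A$ ($p\times e$) have orthonormal columns.
- The $m_w$ and $\sigma_w$ are regular functions of $\mathbf B'\mathbf x$, with $\sigma_w\ge1/L$. In class (L), $\sigma_w=1$.
- The $\pi_w$ are regular functions of $\mathbf A'\mathbf x$, with $\pi_w\ge1/L$ and $\sum_w\pi_w=1$.
- The errors satisfy $\mathrm E\exp(|\varepsilon_w|/L)\le L$. In class (S), they also satisfy (4) with $K=L$ and $\gamma=1/L$.

Let $M_j(\theta;\mathbf x)$ be the $j$th conditional moment of $Y$ under the model $\theta$. Let $\mathcal T$ consist of the functions $\omega(\mathbf V'\mathbf x)$, where $\mathbf V$ is $p\times2k$, $\|\mathbf V\|\le1$ and $\|\omega\|_{C^r}\le1$. Given an iid sample $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, define a conditional moment criterion in the manner of Bierens (1982):

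$$D_n(\theta)=\sum_{j=0}^\infty\frac1{(j!)^2}\sup_{T\in\mathcal T}\left|\frac1n\sum_{i=1}^n\{Y_i^j-M_j(\theta;\mathbf X_i)\}T(\mathbf X_i)\right|.\tag{5}$$

Let $(\hat C,\hat d,\hat e)$ be the lexicographically first triple for which the minimum of $D_n$ over $\Theta(c,d,e)$ is at most $n^{-1/4}$. If there is none, take $(1,0,0)$. Let $\hat{\mathbf B}$ and $\hat{\mathbf A}$ be the matrices of a measurable minimizer in the selected class.

### 4.1. *Large sample behavior.*

Write $d_0=\dim\mathcal S^{(W)}_{Y|\mathbf X}$ and $e_0=\dim\mathcal S_{W|\mathbf X}$.

**THEOREM 4.1.** *Assume* (A), *with $\mathcal X$ bounded and the density of $\mathbf X$ having $r$ continuous derivatives on $\mathbb R^p$. Suppose that the subpopulations are nonparallel and the true model belongs to $\Theta(C,d_0,e_0)$. Then*

$$\Pr\{(\hat C,\hat d,\hat e)=(C,d_0,e_0)\}\to1$$

*and*

$$\big\|\mathbf P_{\hat{\mathbf B}}-\mathbf P_{\mathcal S^{(W)}_{Y|\mathbf X}}\big\|+\big\|\mathbf P_{\hat{\mathbf A}}-\mathbf P_{\mathcal S_{W|\mathbf X}}\big\|=O_p(n^{-1/2}).$$

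This is the rate of partial sliced inverse regression with $W$ observed. The linearity, coverage and common covariance conditions of that method are not used. The required smoothness depends on the reduced dimensions and not on $p$. The subpopulations need not be separated, so individual labels generally remain uncertain however large the sample.

## 5. Discussion.

For the regressions considered here, the partial central subspace is a feature of the distribution of $(\mathbf X,Y)$ alone. The reason is that changing finitely many weights moves a distribution within a finite-dimensional space, while continuously shifting, rescaling or tilting a component does not.

Several questions remain open. Theorem 4.1 holds at a fixed distribution with fixed $p$, and it is not uniform as the subpopulations approach parallelism. We do not derive a limiting distribution or an efficient algorithm for the nonconvex problem (5). We also give no rate for parallel subpopulations, for class (E) or for an unknown response transformation, although Theorem 3.1 covers all three. Last, (4) is only a sufficient condition, and it would be useful to know exactly which error laws permit cancellation like that of the uniform example.

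## APPENDIX

Let $G$ be one of the groups of Section 2.1, acting linearly on a real vector space $\mathcal M$. Call $f\in\mathcal M$ *torsion* if $\sum_ic_ig_if=0$ for some distinct $g_i\in G$ and some real $c_i$, not all zero.

**LEMMA A.1.** *The torsion elements form a $G$-invariant subspace. For any $f_1,\dots,f_N\in\mathcal M$, there is a countable subgroup $\Gamma\subseteq G$ with the following property. Whenever $\sum_ja_jg_jf_j=0$, with $a_j\in\mathbb R$ and $g_j\in G$, the partial sum*

$$\sum_{j:\,g_j\in g\Gamma}a_jg_jf_j$$

*is torsion for every left coset $g\Gamma$. Every larger subgroup has the same property.*

**PROOF.** Let $\mathcal R=\mathbb R[G]$ be the ring of finite formal combinations of group elements. The group $G$ has a total order invariant under multiplication on both sides; for affine maps, compare their values at large arguments. Comparing leading terms shows that $\mathcal R$ has no zero divisors.

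Next we use an argument of Tamari (1957). Let $a,b\in\mathcal R$ be nonzero and supported in a finite set $E$. Since $G$ is solvable, it is amenable, so there is a finite set $H\subset G$ with $|HE|<2|H|$. By counting dimensions, $ua=vb$ has a nonzero solution $(u,v)$ supported in $H$. Thus $\mathcal Ra\cap\mathcal Rb\ne\{0\}$, and likewise $a\mathcal R\cap b\mathcal R\ne\{0\}$.

Ore's theory of localization [Goodearl and Warfield (2004), Chapters 6 and 10] now gives three facts. The ring $\mathcal R$ has a division ring of fractions $\mathbb K$. Finitely many elements of $\mathbb K$ have a common right denominator. The kernel of $\mathcal M\to\mathbb K\otimes_{\mathcal R}\mathcal M$ is the set of torsion elements. The third fact proves the first assertion.

We follow the classical embedding into a free module [Gentile (1960)]. Choose a basis $h_1,\dots,h_q$ of the left $\mathbb K$-span of the images of the $f_j$. Write those images as

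$$\sum_i p_{ji}t^{-1}h_i,\qquad p_{ji},t\in\mathcal R.$$

The vectors $t^{-1}h_i$ are again a basis. Let $\Gamma$ be generated by the finite supports of the $p_{ji}$.

If $\sum_ja_jg_jf_j=0$, then $\sum_ja_jg_jp_{ji}=0$ in $\mathcal R$ for each $i$. Since $g_jp_{ji}$ is supported in $g_j\Gamma$, these equations hold separately on each coset. Each partial sum therefore has image zero and is torsion. Cosets of a larger subgroup are unions of cosets of $\Gamma$, which gives the last assertion. □

In classes (L) and (S), we identify a measure with its Fourier transform. The map $y\mapsto m+\sigma y$ then acts by $h(s)\mapsto e^{ism}h(\sigma s)$.

**LEMMA A.2.**

(a) *Under translations, a continuous torsion function is zero.*

(b) *Under affine maps, a continuous torsion function satisfying* (4) *is zero. The continuous functions satisfying* (4) *for some $K,\gamma$ form an invariant vector space.*

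(c) *Under exponential tilts, a locally finite signed torsion measure has finite support.*

Part (b) is related to the limited smoothness of solutions of dilation equations [Daubechies and Lagarias (1991)].

**PROOF.** A nonzero trigonometric sum has isolated zeros, and a nonzero real exponential sum has finitely many zeros. This proves (a) and (c). The second assertion of (b) follows by decreasing $\gamma$ if necessary.

For the first assertion of (b), group the terms of a torsion relation by scale and rescale $s$. This gives

$$\sum_{j=1}^qP_j(s)h(\lambda_js)=0,\qquad1=\lambda_1<\dots<\lambda_q,$$

with nonzero trigonometric sums $P_j$. The case $q=1$ is (a). Otherwise,

$$|h(s)|\le K|P_1(s)|^{-1}\max_{j\ge2}|h(\lambda_js)|.\tag{6}$$

For a trigonometric sum $P$ with $N$ real frequencies, an interval $I$ and a set $E\subseteq I$ of positive measure, Nazarov (1993) proved that

$$\sup_I|P|\le(K_0|I|/|E|)^{N-1}\sup_E|P|,$$

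with an absolute constant $K_0$. The supremum of $|P_1|$ over a unit interval is bounded below uniformly in the interval, since translation changes only the phases of its coefficients. Hence there is $\alpha>0$ such that, for $\mu,\tau\ge1$ and $0<\delta<1$,

$$\big|\{|s|\le\tau:|P_1(\mu s)|<\delta\}\big|\le K\tau\delta^\alpha.$$

Let $\Lambda_n$ be the set of products of $n$ factors from $\{\lambda_2,\dots,\lambda_q\}$. It has at most $(n+1)^q$ elements, each at least $\lambda_2^n$. Choose $b>(q+1)/\alpha$. By the Borel–Cantelli lemma, for almost every $s\ne0$ there is $c(s)>0$ such that

$$|P_1(\mu s)|\ge c(s)(n+1)^{-b}\qquad\text{for all }n\ge0,\ \mu\in\Lambda_n.$$

For such $s$, iterating (6) and using (4) gives, for some $c>0$,

$$|h(s)|\le e^{O(n\log n)}\max_{\mu\in\Lambda_n}|h(\mu s)|\le\exp\{O(n\log n)-cn^{1+\gamma}\}\to0.$$

By continuity, $h=0$. □

In all three classes, it follows that *a nonempty combination of the laws $F_w(\mathbf x)$ with positive coefficients is never torsion.*

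**LEMMA A.3.** *Assume* (A). *Suppose that $Y\perp\!\!\!\perp\mathbf X\mid(\mathbf P_{\mathcal S}\mathbf X,W^*)$, where $W^*$ has $J$ values. Then $F$ has rank at most $J$ on every set $\mathcal X\cap(\mathbf x+\mathcal S^\perp)$.*

**PROOF.** For almost every $\mathbf x$, the law $F(\mathbf x)$ is a mixture of $J$ laws depending only on $\mathbf P_{\mathcal S}\mathbf x$. Consider tuples with $\mathbf u\in\mathcal S$, $\mathbf v_0,\dots,\mathbf v_J\in\mathcal S^\perp$ and all $\mathbf u+\mathbf v_i\in\mathcal X$. By Fubini's theorem, the $J+1$ laws $F(\mathbf u+\mathbf v_i)$ are linearly dependent for almost every tuple. Dependence is preserved under weak limits, as one sees by normalizing the coefficients. It therefore holds for every tuple. □

When $J=1$, the lemma says that every vector in $\mathcal S^\perp$ is an invariant direction of $F$. Conversely, by convexity, $F$ is a function of the projection orthogonal to its invariant directions. This proves the description of $\mathcal S_{Y|\mathbf X}$ in Section 2. The other two descriptions follow by applying the same argument to $W|\mathbf X$ and within each subpopulation.

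**PROOF OF THEOREM 3.1.** If $\mathbf v\perp\mathcal S^{(W)}_{Y|\mathbf X}$, then (3) has rank at most $C$ on each line parallel to $\mathbf v$.

Conversely, suppose that $F$ has finite rank on a segment, with basis $F(\mathbf x_1),\dots,F(\mathbf x_J)$. Apply Lemma A.1 to $f_1,\dots,f_C,F(\mathbf x_1),\dots,F(\mathbf x_J)$. At each point $\mathbf x$ of the segment, there is a relation

$$\sum_w\alpha_w(\mathbf x)g_w(\mathbf x)f_w-\sum_jc_j(\mathbf x)F(\mathbf x_j)=0,\qquad\alpha_w(\mathbf x)>0.$$

The terms of the second sum belong to the identity coset. If some $g_w(\mathbf x)\notin\Gamma$, the sum over its coset would be both torsion and a positive combination of subpopulation laws. This is impossible.

Thus each $g_w$ maps the segment continuously into the countable set $\Gamma$, and so is constant there. Hence every $F_w$ is constant on the segment, which proves (a). Part (b) follows from (a) and Lemma A.3. □

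**PROOF OF PROPOSITION 3.2.** Only the converse in (a) needs proof. Suppose that $F$ has finite rank on all lines parallel to $\mathbf v$, and fix $\mathbf x\in\mathcal X$. By (i), choose $\mathbf x_1,\dots,\mathbf x_C$ in $\mathcal X\cap\{\mathbf x+(\mathcal S^{(W)}_{Y|\mathbf X})^\perp\}$ such that the matrix $\{\pi_w(\mathbf x_i)\}$ is invertible. For small $|t|$, the equations

$$F(\mathbf x_i+t\mathbf v)=\sum_w\pi_w(\mathbf x_i+t\mathbf v)F_w(\mathbf x+t\mathbf v),\qquad i=1,\dots,C,$$

can be solved for the $F_w(\mathbf x+t\mathbf v)$. These laws therefore lie in a fixed finite-dimensional space. By (ii), they are constant for small $|t|$. Since $\mathbf x$ was arbitrary, $\mathbf v$ is an invariant direction of every $F_w$. □

For a countable subgroup $\Gamma$, let $\mathcal X_\Gamma$ be the set of $\mathbf x$ at which the $C$ cosets $g_w(\mathbf x)\Gamma$ are distinct. Its complement is the countable union of the relatively closed sets $\{g_w^{-1}g_{w'}=g\}$, for $w\ne w'$ and $g\in\Gamma$. For nonparallel subpopulations these sets have empty interior, so *$\mathcal X_\Gamma$ is dense* by Baire's theorem.

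**PROOF OF THEOREM 3.3.** Take $\Gamma$ from Lemma A.1 for $f_1,\dots,f_C$. At $\mathbf x\in\mathcal X_\Gamma$, each term of a linear relation among the $F_w(\mathbf x)$ is torsion, so its coefficient is zero. Nonparallel subpopulations are thus linearly independent on a dense set.

Assume this independence, and let $\mathbf v\perp\mathcal S_{Y|\mathbf X}$. By Theorem 3.1, $\mathbf v$ is an invariant direction of every $F_w$. Therefore

$$\sum_w\{\pi_w(\mathbf x+t\mathbf v)-\pi_w(\mathbf x)\}F_w(\mathbf x)=0.$$

Each difference vanishes for a dense set of $\mathbf x$, and by continuity for all $\mathbf x$. Hence $\mathbf v$ is orthogonal to both spaces on the right of (2), which gives equality. □

**PROOF OF THEOREM 3.4.** Take $\Gamma$ from Lemma A.1 for the measures of both representations. By Lemma A.2, the only torsion element in the span of their images under $G$ is zero. In class (E), this uses the absence of atoms.

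At $\mathbf x\in\mathcal X_\Gamma$, the equality of the two mixtures therefore holds separately on every coset. Each of the $C$ cosets $g_w(\mathbf x)\Gamma$ must contain some $g_j^*(\mathbf x)$, so $C^*\ge C$. If $C^*=C$, each contains exactly one, and (a) holds at $\mathbf x$. The set on which a given permutation works is closed in $\mathcal X$. The finite union of these sets is closed and dense, so (a) holds everywhere.

Suppose that $(g_j^*)^{-1}g_{j'}^*$ equals a constant $g$ on an open set, with $j\ne j'$. Adjoin $g$ to $\Gamma$ and repeat the argument at a point of that set in $\mathcal X_\Gamma$. Two starred components then share a coset, which is a contradiction.

Finally, if all $\pi_j^*$ are constant on a line, then (a) shows that each $\pi_w$ takes finitely many values there. By continuity it is constant. The converse is symmetric, so the joining subspaces agree. □

**PROOF OF THEOREM 4.1.**

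*Definitions and outline.* Define $D(\theta)$ by replacing the sample averages in (5) with expectations. Let $\Delta(\theta)$ be the sum of the two projection errors in the theorem, for the matrices of $\theta$. We first show that $D_n$ converges uniformly to $D$ at rate $n^{-1/2}$ and that the correct triple is selected. We then prove

$$\Delta(\theta)\le KD(\theta),\qquad\theta\in\Theta(C,d_0,e_0).\tag{7}$$

Constants may depend on the true distribution.

*Uniform convergence and selection.* Each $\Theta(c,d,e)$ is compact under convergence of the matrices, $C^r$ convergence of the functions and weak convergence of the errors. The exponential moment bound makes every moment continuous in this topology and gives $|M_j|\le K^{j+1}j!$. Thus $D$ and $D_n$ are continuous.

The logarithm of the supremum-norm $\delta$-covering number of $\mathcal T$ is $O(\delta^{-2k/(k+1)})$. The same bound holds for the classes of weight, location and scale functions [van der Vaart and Wellner (1996), Theorem 2.7.1]. The exponent is less than two, so the entropy integrals are finite. Also $\|Y^j\|_2\le K^{j+1}j!$, and

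$$M_j(\theta;\cdot)=\sum_w\sum_{i=0}^j\binom ji\,\mathrm E(\varepsilon_w^i)\,\pi_wm_w^{j-i}\sigma_w^i.$$

Apply symmetrization and Dudley's entropy bound term by term. The expected supremum, over $\theta$ and $T$, of the sampling error in the $j$th average of (5) is at most $K^{j+1}j!\,n^{-1/2}$. Summing over $j$ gives

$$\mathrm E\sup_\theta|D_n(\theta)-D(\theta)|=O(n^{-1/2}).\tag{8}$$

The class $\mathcal T$ contains nonzero multiples of all $\sin(\mathbf t'\mathbf x)$ and $\cos(\mathbf t'\mathbf x)$. Hence $D(\theta)=0$ implies equality of all conditional moments. By the exponential moment bound, $\theta$ then represents $F$.

Theorems 3.1 and 3.4 exclude this for every triple preceding $(C,d_0,e_0)$. By compactness, $D$ has a positive minimum on each such class. Together with (8), this proves consistent selection and shows that the minimizer satisfies $D(\hat\theta)=O_p(n^{-1/2})$. It remains to prove (7).

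*Reduction to a local problem.* If (7) fails, there are $\theta_\ell$ with

$$\Delta(\theta_\ell)>\ell D(\theta_\ell).\tag{9}$$

Along a subsequence, $\theta_\ell\to\theta$ with $D(\theta)=0$. By Theorems 3.1 and 3.4, $\theta$ is nonparallel and has the true partial and joining subspaces. We may therefore regard $\theta$ as the true model. Unmarked symbols now refer to $\theta$, and tildes refer to $\theta_\ell$.

Write

$$a_w=\log(\tilde\pi_w/\pi_w),\qquad b_w=(\tilde m_w-m_w)/\sigma_w,\qquad c_w=\log(\tilde\sigma_w/\sigma_w),$$

and collect these functions in a vector $\mathbf z_\ell$. In class (L), omit $c_w$ and the associated terms throughout. The characteristic function of $Y|\mathbf x$ under $\theta_\ell$ is

$$\sum_w\pi_w(\mathbf x)g_w(\mathbf x)\big\{e^{a_w(\mathbf x)+isb_w(\mathbf x)}\tilde\varphi_w(e^{c_w(\mathbf x)}s)\big\}.$$

Its linearization leads to the equation

$$\sum_w\pi_w(\mathbf x)g_w(\mathbf x)\big\{a_w(\mathbf x)\varphi_w+b_w(\mathbf x)is\varphi_w+c_w(\mathbf x)s\varphi_w'+\psi_w\big\}=0.\tag{10}$$

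We regard (10) as an equation between formal power series in $is$ with real coefficients. The series $\psi_w$ do not depend on $\mathbf x$. The coefficients of $(is)^j/j!$, for $0\le j\le J$, give a system

$$\mathbf U_J(\mathbf x)\mathbf z(\mathbf x)+\mathbf q(\mathbf x)=0.\tag{11}$$

Here $\mathbf q$ is the contribution of the $\psi_w$. It ranges over a finite-dimensional space $\mathcal Q_J$ of functions, because it involves only their first $J+1$ coefficients.

*Choice of a region.* For each $w$, the functions $\varphi_w$, $is\varphi_w$ and $s\varphi_w'$ are real analytic and linearly independent. Indeed, evaluating a relation at zero removes its first coefficient. A nonzero third coefficient would then force $|\varphi_w|=1$, contrary to (4). The second coefficient must then vanish too.

In class (S), all three functions satisfy a bound of the form (4). This follows from the boundedness of $\varphi_w''$ and Taylor's formula, which give

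$$|\varphi_w'(s)|\le K\sup_{|t-s|\le1}|\varphi_w(t)|^{1/2}.$$

Let $\mathcal G$ be the open set of $\mathbf x\in\mathcal X$ at which $\mathbf U_J(\mathbf x)$ has full column rank for some $J$. Apply Lemmas A.1 and A.2 to the functions just considered. Their images under $g_w(\mathbf x)$ are jointly independent for $\mathbf x\in\mathcal X_\Gamma$, and by analyticity so are their Taylor series. Thus $\mathcal G$ is dense.

Consequently, we can choose finitely many smooth functions $\zeta$, compactly supported in $\mathcal G$, with two properties:

- The vectors $\int\zeta\nabla m_w$ and $\int\zeta\nabla\log\sigma_w$ span $\mathcal S^{(W)}_{Y|\mathbf X}$.
- The vectors $\int\zeta\nabla\log\pi_w$ span $\mathcal S_{W|\mathbf X}$.

Let $\mathcal K\subset\mathcal G$ be a nonempty compact set containing their supports. Let $\mathbf V_0$ be an orthonormal basis of $\operatorname{Span}(\mathbf A,\mathbf B)$. Every $\mathbf U_J$, and every member of $\mathcal Q_J$, is a function of $\mathbf V_0'\mathbf x$.

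Choose a smooth $\chi_0\ge0$, compactly supported in the open set $\mathbf V_0'\mathcal G$ and equal to one on $\mathbf V_0'\mathcal K$. Put

$$\chi(\mathbf x)=\chi_0(\mathbf V_0'\mathbf x),\qquad\mathcal O=\mathcal X\cap\{\chi>0\}.$$

By compactness, $\mathbf U_J$ has full column rank on the support of $\chi_0$ for all large $J$.

*Solutions of the linearized equation.* Let $\mathcal Z_J$ be the space of continuous $\mathbf z$ on $\mathcal O$ that solve (11) for some $\mathbf q\in\mathcal Q_J$. We claim that, for large $J$, it contains only constants.

The spaces $\mathcal Z_J$ decrease with $J$, and they are finite dimensional once $\mathbf U_J$ has full rank. They therefore stabilize, and it suffices to consider $\mathbf z\in\bigcap_J\mathcal Z_J$.

For this $\mathbf z$, the admissible truncations of $(\psi_w)$ at order $J$ form a nonempty finite-dimensional affine space. At each fixed order, the projections of these spaces decrease and stabilize. Each stable projection maps onto the preceding one. We can thus choose compatible truncations, obtaining formal series $\psi_w$ that satisfy (10) throughout $\mathcal O$.

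Apply Lemma A.1 in the space of formal series to all the $\varphi_w$, $is\varphi_w$, $s\varphi_w'$ and $\psi_w$. For $\mathbf x\in\mathcal O\cap\mathcal X_\Gamma$, each expression in braces in (10) is torsion. Subtracting its values at two such points eliminates $\psi_w$. The difference is the Taylor series of a linear combination of $\varphi_w$, $is\varphi_w$ and $s\varphi_w'$.

By analyticity, that combination is torsion as a function. By Lemma A.2 it is zero, so its coefficients vanish. Thus $\mathbf z$ is constant on a dense subset of $\mathcal O$, which proves the claim. Fix such a $J$ and write $\mathbf U=\mathbf U_J$.

*Normalization and a weak norm.* A weighted component is unchanged by the substitution

$$(\tilde\pi_w,\tilde g_w,\tilde f_w)\mapsto(e^{a_0}\tilde\pi_w,\ \tilde g_wh,\ e^{-a_0}h^{-1}\tilde f_w),\qquad h(y)=b_0+e^{c_0}y.$$

This replaces $(a_w,b_w,c_w)$ by $(a_w+a_0,\ b_w+e^{c_w}b_0,\ c_w+c_0)$. Choose the constants for each $w$ so that

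$$\mathrm E\{\chi(\mathbf X)\mathbf z_\ell(\mathbf X)\}=0.\tag{12}$$

They tend to zero, so the moments of $\tilde f_w$ still converge to those of $f_w$. The modified weights and measures need not be normalized as probabilities; this is not used below. The modified functions depend on the same indices as before.

Let $\mathbf V_\ell$ be an orthonormal basis of $\operatorname{Span}(\mathbf A,\mathbf B,\tilde{\mathbf A},\tilde{\mathbf B})$. It has at most $2k$ columns. As a function of $\mathbf V_\ell'\mathbf x$, the vector $\mathbf z_\ell$ tends to zero in $C^r$. Define

$$\|h\|_\ell=\sup_{\|\omega\|_{C^r}\le1}\big|\mathrm E\{\chi(\mathbf X)h(\mathbf X)\omega(\mathbf V_\ell'\mathbf X)\}\big|,\qquad N_\ell=\|\mathbf z_\ell\|_\ell.$$

For any function $u$ of $\mathbf V_\ell'\mathbf x$, we have $\|uh\|_\ell\le K\|u\|_{C^r}\|h\|_\ell$. Using the coordinates of $\mathbf z_\ell$ themselves as test functions gives

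$$\mathrm E(\chi|\mathbf z_\ell|^2)\le K\|\mathbf z_\ell\|_{C^r}N_\ell=o(N_\ell).\tag{13}$$

*Bounding the projection errors.* Let $h$ be $m_w$ or $\log\sigma_w$, so that $\|\tilde h-h\|_\ell\le KN_\ell$. For a unit vector $\mathbf v\perp\operatorname{Span}(\tilde{\mathbf B})$, we have $\partial_{\mathbf v}\tilde h=0$. Integration by parts gives

$$\mathbf v'\!\int\zeta\nabla h=\int(\tilde h-h)\,\partial_{\mathbf v}\zeta=\mathrm E\{\chi(\tilde h-h)\,\omega(\mathbf V_\ell'\mathbf X)\}.$$

Here $\omega(\mathbf u)$ is the integral of $\partial_{\mathbf v}\zeta$ over $\{\mathbf V_\ell'\mathbf x=\mathbf u\}$, divided by the density of $\mathbf V_\ell'\mathbf X$ at $\mathbf u$. It is supported in $\mathbf V_\ell'\mathcal K$, where $\chi=1$.

That density has uniformly bounded $C^r$ norm and is uniformly positive near $\mathbf V_\ell'\mathcal K$. Hence $\|\omega\|_{C^r}\le K$, and the displayed quantity is $O(N_\ell)$. The same argument applies to $\log\pi_w$ and $\tilde{\mathbf A}$. By the choice of the functions $\zeta$ and the equality of dimensions,

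$$\Delta(\theta_\ell)\le KN_\ell.$$

It now follows from (9) that $N_\ell>0$ and $D(\theta_\ell)=o(N_\ell)$.

*The contradiction.* Expand the conditional moments of orders $0,\dots,J$ in $\mathbf z_\ell$. Their difference between $\theta_\ell$ and $\theta$ is

$$\mathbf q_\ell+\tilde{\mathbf U}\mathbf z_\ell+O(|\mathbf z_\ell|^2).$$

Here $\mathbf q_\ell\in\mathcal Q_J$ corresponds to $\psi_w=\tilde\varphi_w-\varphi_w$, and $\tilde{\mathbf U}$ is $\mathbf U$ with the moments of $\tilde f_w$ in place of those of $f_w$. In particular, $\|\tilde{\mathbf U}-\mathbf U\|_{C^r}\to0$.

The moment difference has $\|\cdot\|_\ell$-norm at most $KD(\theta_\ell)$. By (13),

$$\|\mathbf U\mathbf z_\ell+\mathbf q_\ell\|_\ell=o(N_\ell).\tag{14}$$

Thus $\|\mathbf q_\ell\|_\ell=O(N_\ell)$. The test functions depending only on $\mathbf V_0'\mathbf x$ already define a fixed norm on the finite-dimensional space $\mathcal Q_J$ restricted to $\mathcal O$. Along a subsequence, therefore, $\mathbf q_\ell/N_\ell$ converges uniformly on $\mathcal O$ to some $\mathbf q_*\in\mathcal Q_J$.

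The left inverse $\mathbf U^+=(\mathbf U'\mathbf U)^{-1}\mathbf U'$ is $C^r$ near the support of $\chi_0$, and can be extended by a smooth cutoff. Put $\mathbf z_*=-\mathbf U^+\mathbf q_*$. Multiplying by $\mathbf U^+$ in (14) gives

$$\|\mathbf z_\ell/N_\ell-\mathbf z_*\|_\ell\to0.\tag{15}$$

Substitute (15) into (14) and test against functions of $\mathbf V_0'\mathbf x$. This yields $\mathbf U\mathbf z_*+\mathbf q_*=0$ on $\mathcal O$. Hence $\mathbf z_*\in\mathcal Z_J$, and it is constant. By (12) and (15), that constant is zero.

But (15) then contradicts $\|\mathbf z_\ell/N_\ell\|_\ell=1$. This proves (7), and with it the theorem. □

## REFERENCES

ARAGAM, B. and YANG, R. (2023). Uniform consistency in nonparametric mixture models. *Ann. Statist.* **51** 362–390.

BIERENS, H. J. (1982). Consistent model specification tests. *J. Econometrics* **20** 105–134.

CHIAROMONTE, F., COOK, R. D. and LI, B. (2002). Sufficient dimension reduction in regressions with categorical predictors. *Ann. Statist.* **30** 475–497.

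COOK, R. D. (1998). *Regression Graphics.* Wiley, New York.

COOK, R. D. and CRITCHLEY, F. (2000). Identifying regression outliers and mixtures graphically. *J. Amer. Statist. Assoc.* **95** 781–794.

DAUBECHIES, I. and LAGARIAS, J. C. (1991). Two-scale difference equations. I. Existence and global regularity of solutions. *SIAM J. Math. Anal.* **22** 1388–1410.

FENG, Z., WEN, X. M., YU, Z. and ZHU, L. (2013). On partial sufficient dimension reduction with applications to partially linear multi-index models. *J. Amer. Statist. Assoc.* **108** 237–246.

GENTILE, E. R. (1960). On rings with one-sided field of quotients. *Proc. Amer. Math. Soc.* **11** 380–384.

GOODEARL, K. R. and WARFIELD, R. B. (2004). *An Introduction to Noncommutative Noetherian Rings*, 2nd ed. Cambridge Univ. Press.

HENRY, M., KITAMURA, Y. and SALANIÉ, B. (2014). Partial identification of finite mixtures in econometric models. *Quant. Econ.* **5** 123–144.

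HUANG, M., LI, R. and WANG, S. (2013). Nonparametric mixture of regression models. *J. Amer. Statist. Assoc.* **108** 929–941.

HUNTER, D. R. and YOUNG, D. S. (2012). Semiparametric mixtures of regressions. *J. Nonparametr. Stat.* **24** 19–38.

KASAHARA, H. and SHIMOTSU, K. (2014). Non-parametric identification and estimation of the number of components in multivariate mixtures. *J. Roy. Statist. Soc. Ser. B* **76** 97–111.

KITAMURA, Y. and LAAGE, L. (2018). Nonparametric analysis of finite mixtures. arXiv:1811.02727.

LI, C. T. and EL GAMAL, A. (2017). Distributed simulation of continuous random variables. *IEEE Trans. Inform. Theory* **63** 6329–6343.

LI, K.-C. (1991). Sliced inverse regression for dimension reduction (with discussion). *J. Amer. Statist. Assoc.* **86** 316–342.

NAZAROV, F. L. (1993). Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz* **5** (4) 3–66.

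TAMARI, D. (1957). A refined classification of semi-groups leading to generalized polynomial rings with a generalized degree concept. In *Proceedings of the International Congress of Mathematicians, Amsterdam, 1954* 439–440.

TENG, J.-C., FAN, S.-H., CHIANG, C.-T. and LIM, A. (2026). Efficient estimation and consistent class number selection for semiparametric class-specific index regression. arXiv:2611.10401.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

WEN, X. and COOK, R. D. (2007). Optimal sufficient dimension reduction in regressions with categorical predictors. *J. Statist. Plann. Inference* **137** 1961–1978.

XIANG, S. and YAO, W. (2020). Semiparametric mixtures of regressions with single-index for model based clustering. *Adv. Data Anal. Classif.* **14** 261–292.
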